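# Tight inverse-Ackermann bounds on bounded-width convex formulations for the intersection of two mixing sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Kılınç-Karzan and Küçükyavuz described the convex hull of the intersection of two mixing sets that underlies a two-sided chance constraint. They assumed nonnegative data and left the removal of this assumption open. Keeping their other assumptions, we determine what the removal costs in the size of an exact extended formulation. With $m$ scenarios, the hull always has a linear formulation with $O(m\,\alpha(m))$ inequalities, where $\alpha$ is the inverse Ackermann function, and this is optimal in the worst case. The lower bound holds for all formulations made of arbitrary convex constraints that each involve a bounded number of affine forms. It therefore covers second-order cone, exponential cone and fixed-block semidefinite formulations. More precisely, if $\tau$ points pierce the intervals associated with the scenarios, the worst-case size is $\Theta(m\,\alpha(m,\tau))$. Nonnegative data have $\tau=1$ and give linear size. The lower bound $\Omega(m\,\alpha(m))$ also holds for nonnegative data once both continuous variables have upper bounds.

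**Keywords** Mixing sets · Two-sided chance constraints · Convex hull · Extended formulations · Inverse Ackermann function

**Mathematics Subject Classification** 90C11 · 90C15 · 90C25 · 90C57

## 1 Introduction

Given $\mathbf w,\mathbf v\in\mathbb R^m$ and $u_d\ge0$, let $\mathcal P$ be the set of points $(y_p,y_d,\mathbf z)$ that satisfy

$$
\begin{aligned}
&y_p+y_d+w_jz_j\ge w_j, && j\in[m], &&\text{(1a)}\\
&y_p-y_d+(v_j+u_d)z_j\ge v_j, && j\in[m], &&\text{(1b)}\\
&y_p\ge0,\quad 0\le y_d\le u_d,\quad \mathbf z\in\{0,1\}^m. && &&\text{(1c)}
\end{aligned}
$$

Each of (1a) and (1b) defines a mixing set [4,8]. Liu, Kılınç-Karzan and Küçükyavuz [11] gave a complete linear description of $\operatorname{conv}(\mathcal P)$ under three assumptions:

- **A1:** $v_j\le w_j$ for all $j$;
- **A2:** $0<\max_jw_j\le u_d$;
- **A3:** $\mathbf w\ge\mathbf0$ and $\mathbf v\ge\mathbf0$.

They showed that their new inequalities can fail when $\mathbf v$ has negative entries, and proposed removing this restriction as future work.

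Kılınç-Karzan, Küçükyavuz and Lee [9] later derived the description from submodularity and identified when inequalities of this type suffice. Polynomial-size extended formulations for related sets come from disjunctive programming [10,12]. In particular, Niu, Dey, Günlük and Lee [12] give a linear-size formulation for a fixed number of mixing sets with independent continuous variables, and a quadratic-size one for their Boxing Set in fixed dimension. In dimension one, the Boxing Set is a projection of the case $\mathbf v=-\mathbf w$ of (1).

We show that $\operatorname{conv}(\mathcal P)$ has a linear-size formulation under **A1**–**A3**, that this fails when $\mathbf v$ may be negative, and that the worst-case loss is an inverse-Ackermann factor. We know of no earlier superlinear lower bound for $\mathcal P$.

We write $[n]=\{1,\dots,n\}$, and $\mathbb 1[\cdot]$ for the indicator of a statement. Logarithms are in base 2, and $f^{(k)}$ is the $k$-fold iterate of $f$. The submatrix of $M$ with rows $U$ and columns $V$ is $M[U,V]$; a dot stands for all rows.

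### 1.1 Two-sided chance constraints and scenario intervals

The set $\mathcal P$ is the substructure of a two-sided chance constraint that remains when the knapsack constraint on $\mathbf z$ is omitted. Put

$$L=y_d-y_p,\qquad R=y_d+y_p,\qquad x_j=1-z_j .$$

Then $y_p\ge0$ says that $[L,R]$ is an interval, and $x_j=1$ forces $L\le-v_j$ and $R\ge w_j$. If $w_j+v_j>0$, this means that $[L,R]$ contains the *scenario interval* $[-v_j,w_j]$.

The *piercing number* of $\mathcal P$ is the least $\tau\ge1$ such that some $\tau$ real numbers meet all scenario intervals. It is at most $m$. Under **A3** every scenario interval contains $0$, so the piercing number is $1$.

### 1.2 Convex formulations and main results

A *formulation* of a convex set $C$ is a representation

$$C=\pi(Q),\qquad Q=\{\xi\in\mathcal A:\ F_i(\xi)\in K_i,\ i\in[r]\}. \tag{2}$$

Here $\mathcal A$ is a finite-dimensional affine space, $\pi$ and the $F_i$ are affine maps, and $K_i\subseteq\mathbb R^{d_i}$ is any convex set, with $d_i\ge1$. The *size* of (2) is $\sum_id_i$ and its *width* is $\max_id_i$. Variables and equations are not counted. Let $\sigma_D(C)$ be the least size of a formulation of width at most $D$.

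A linear program with $r$ inequalities has size $r$ and width 1. Exponential and three-dimensional power cones have width 3, and a semidefinite block of order $k$ has width $k(k+1)/2$. A Lorentz cone of dimension $d\ge3$ can be replaced by $d-2$ three-dimensional ones. Hence second-order cone formulations have width 3 after at most tripling their size.

For positive integers $x$ and $m\ge\tau$, define

$$A_1(x)=2x,\qquad A_{i+1}(x)=A_i^{(x)}(1),\qquad \alpha(m,\tau)=\min\{i\ge1:\ A_i(4\lceil m/\tau\rceil)\ge\tau\},$$

and $\alpha(m)=\alpha(m,m)$. This is a variant of Tarjan's definition [15].

Theorems 2.1 and 3.1 concern sets $\mathcal P$ with $m$ scenarios and piercing number at most $\tau$ that satisfy **A1**, **A2** and $\mathbf w\ge\mathbf0$. Over this class they give

$$\frac{m\,\alpha(m,\tau)}{300\log(2D)}\ \le\ \max_{\mathcal P}\ \sigma_D(\operatorname{conv}(\mathcal P))\ \le\ 47\,m\,\alpha(m,\tau), \tag{3}$$

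where the upper bound is attained by a linear program. So for fixed $D$, the worst-case size is $O(m)$ if and only if $\alpha(m,\tau)$ stays bounded. Theorem 4.1 proves the lower bound with $\alpha(m)$ under all of **A1**–**A3** when a constraint $y_p\le u_p$ is added.

Several ingredients come from earlier work. The upper bound uses an extremal coupling of ordered random variables [3,13] and the range-query scheme of Yao [17] and Alon and Schieber [1]. Our hard intervals follow the recursion that Chazelle and Rosenberg [5], building on [15,17], used for partial sums in a semigroup. Their lower bound concerns computations without subtraction and does not apply to linear programs.

The passage from formulations to matrices follows Yannakakis [16] and Gouveia, Parrilo and Thomas [7]. Lower bounds for products of small cones are known for other sets [6,14]. So are superlinear bounds for linear formulations of other bipartite incidence systems [2]. Our main new step is a rank inequality, Lemma 3.2, which carries the semigroup recursion over to arbitrary convex constraints.

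### 1.3 Outline

Section 2 constructs the linear formulation and Sect. 3 proves the lower bound. Section 4 treats an upper bound on $y_p$. Section 5 discusses the role of the width and the remaining questions. A counting lemma is proved in Appendix A.

## 2 Problem setup and a linear formulation for conv($\mathcal P$)

Throughout this section we assume **A1**, **A2** and $\mathbf w\ge\mathbf0$.

**Theorem 2.1** *Under these assumptions, if $\mathcal P$ has piercing number at most $\tau\le m$, then $\operatorname{conv}(\mathcal P)$ has a linear extended formulation with at most $47\,m\,\alpha(m,\tau)$ inequalities.*

Write $u=u_d$, $a_j=\min\{-v_j,u\}$ and $b_j=w_j$. Then $a_j\le u$, $0\le b_j\le u$ and $a_j+b_j\ge0$. The pairs with $a_j<b_j$ are exactly the scenario intervals.

Let $\mathcal P^\circ$ be the set of points $(L,R,\mathbf x)$ with $\mathbf x$ binary such that

$$L\le R,\qquad L\le u,\qquad R\ge0,\qquad x_j=1\ \Rightarrow\ L\le a_j\text{ and }R\ge b_j .$$

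In these coordinates, $\mathcal P=\mathcal P^\circ\cap\{0\le L+R\le2u\}$.

Let $c_0<\dots<c_n=u$ be the distinct numbers among $0$, $u$ and all $a_j,b_j$, so that $n\le2m+1$. A *grid point* is a point whose coordinates $L$ and $R$ are among the $c_i$.

**Observation 2.1** *Every point of $\mathcal P^\circ$ is a convex combination of grid points of $\mathcal P$ plus a vector $(-\lambda,\rho,\mathbf0)$ with $\lambda,\rho\ge0$.*

*Proof* Given $(L,R,\mathbf x)\in\mathcal P^\circ$, let $a=\min(\{u\}\cup\{a_j:x_j=1\})$ and $b=\max(\{0\}\cup\{b_j:x_j=1\})$. Then $L\le a$, $R\ge b$ and $0\le a+b\le2u$.

If $a\le b$, use the grid point $(a,b,\mathbf x)\in\mathcal P$. Otherwise $[L,R]$ contains some $c\in[b,a]\subseteq[0,u]$. The point $(c,c,\mathbf x)$ is then a convex combination of $(a,a,\mathbf x)$ and $(b,b,\mathbf x)$, which both lie in $\mathcal P$. □

### 2.1 A formulation with range minima

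Introduce variables $f_i,g_i$ for $-1\le i\le n$. Fix $f_{-1}=g_{-1}=0$ and $f_n=g_n=1$, and fix $g_i=0$ whenever $c_i<0$. Write $H_i=f_i-g_i$, $\Delta f_i=f_i-f_{i-1}$ and $\Delta g_i=g_i-g_{i-1}$. Consider the system

$$
\begin{aligned}
&\Delta f_i\ge0,\ \ \Delta g_i\ge0\quad(0\le i\le n),\qquad H_i\ge0\quad(0\le i<n), &&\text{(4a)}\\
&L\le\textstyle\sum_ic_i\Delta f_i,\qquad R\ge\sum_ic_i\Delta g_i,\qquad 0\le L+R\le2u,\qquad\mathbf x\ge\mathbf0, &&\text{(4b)}\\
&x_j\le f_p-g_{q-1}\qquad\text{if } a_j=c_p,\ b_j=c_q,\ p\ge q, &&\text{(4c)}\\
&x_j\le\min_{p\le i<q}H_i\qquad\ \text{ if } a_j=c_p,\ b_j=c_q,\ p<q. &&\text{(4d)}
\end{aligned}
$$

**Proposition 2.1** *The projection of (4) onto $(L,R,\mathbf x)$ is $\operatorname{conv}(\mathcal P)$.*

*Proof* A grid point of $\mathcal P$ satisfies (4) with $f_i=\mathbb 1[L\le c_i]$ and $g_i=\mathbb 1[R\le c_i]$. By Observation 2.1 and convexity, the projection contains $\operatorname{conv}(\mathcal P)$.

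Conversely, take a solution of (4). We use the discrete form of the coupling in [13, Corollary 2.4]. For $0\le p<q\le n$, let $\mu(p,q)$ be the Lebesgue measure of the set of $\theta>0$ for which $\{p,\dots,q-1\}$ is a maximal run of consecutive integers in $\{i:H_i\ge\theta\}$. Let $\mu(p,p)=\min\{\Delta f_p,\Delta g_p\}$.

A run starts at $p$ exactly when $H_{p-1}<\theta\le H_p$, and it ends at $q-1$ exactly when $H_q<\theta\le H_{q-1}$. Hence

$$\sum_{q\ge p}\mu(p,q)=\Delta f_p,\qquad\sum_{p\le q}\mu(p,q)=\Delta g_q .$$

So $\mu$ is a probability distribution. Let $(L',R')=(c_p,c_q)$ with probability $\mu(p,q)$. Then $L'\le R'$, $L'\le u$ and $R'\ge0$ almost surely.

The event $E_j=\{L'\le a_j,\ R'\ge b_j\}$ has probability equal to the right-hand side of (4c) or (4d). In case (4d), $E_j$ says that the run contains $\{p,\dots,q-1\}$. In case (4c), $R'<c_q$ implies $L'\le c_p$. We can therefore choose a random binary vector $\mathbf x'$ with mean $\mathbf x$ such that $x'_j=1$ only on $E_j$.

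Now $(L',R',\mathbf x')\in\mathcal P^\circ$. Taking expectations and using Observation 2.1 and (4b), we obtain

$$(L,R,\mathbf x)=(\bar L-\lambda,\ \bar R+\rho,\ \mathbf x),\qquad(\bar L,\bar R,\mathbf x)\in\operatorname{conv}(\mathcal P),\quad\lambda,\rho\ge0 .$$

Since $(-1,1,\mathbf0)$ is a recession direction of $\mathcal P$, we may assume $\lambda=0$ or $\rho=0$.

Suppose $\lambda=0$. The affine map that replaces $R$ by $2u-L$ sends $\mathcal P$ into itself, so $(L,2u-L,\mathbf x)\in\operatorname{conv}(\mathcal P)$. As $\bar R\le R\le2u-L$, we get $(L,R,\mathbf x)\in\operatorname{conv}(\mathcal P)$. If $\rho=0$, argue in the same way with the map that replaces $L$ by $-R$. □

### 2.2 Sharing the minima

Written out, (4d) can have quadratically many inequalities. To reduce this number, consider a linearly ordered set whose elements we call *cells*. An *interval* is a nonempty set of consecutive cells. A *scheme* is a list of intervals, each of which is the union of two intervals that are single cells or occur earlier in the list. The next lemma is a form of the construction in [1,17].

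**Lemma 2.1** *If $n\le A_i(k)$, then $n$ cells have a scheme of length at most $(2i-1)kn$ such that every interval is a union of at most $2i-1$ cells or listed intervals.*

*Proof* For $i=1$, list all intervals with at least two cells in order of length. There are $n(n-1)/2\le kn$ of them.

For $i\ge2$, use induction on $k$, starting from $A_i(0):=1$ and the empty list. Let $b=A_i(k-1)$, so that $n\le A_{i-1}(b)$. Cut the cells into blocks of $b$ cells, the last possibly shorter. List, in this order:

- a scheme with parameters $(i,k-1)$ for each block;
- all prefixes and suffixes of blocks that have at least two cells;
- a scheme with parameters $(i-1,b)$ whose cells are the $\lfloor n/b\rfloor$ full blocks.

The length is at most $(2i-1)(k-1)n+2n+(2i-3)n=(2i-1)kn$. An interval that does not lie inside a block consists of a suffix, a possibly empty run of full blocks, and a prefix. It needs at most $2+(2i-3)$ pieces. □

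*Proof of Theorem 2.1* Let $\alpha=\alpha(m,\tau)$. Regard $i\in\{0,\dots,n-1\}$ as the cell between $c_i$ and $c_{i+1}$. The piercing points may be taken among the $c_i$. They cut the cells into blocks, and fewer than $\tau$ blocks lie between two cuts.

List all prefixes and suffixes of blocks. Then apply Lemma 2.1 to the blocks between cuts, with $i=\alpha$ and $k=4\lceil m/\tau\rceil$. The resulting scheme has length at most $2n+8m(2\alpha-1)$. Since every scenario interval contains a cut, each range in (4d) is a union of at most $2\alpha+1$ cells or listed intervals.

For each listed interval $B=B'\cup B''$, add a variable $H_B$ with $H_B\le H_{B'}$ and $H_B\le H_{B''}$, where $H_{\{i\}}=H_i$. These inequalities imply $H_B\le\min_{i\in B}H_i$ and allow equality for all $B$ at once. So (4d) can be replaced by $x_j\le H_B$ for each piece $B$ of its range. The total number of inequalities is at most

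$$(3n+2)+(m+4)+2\big(2n+8m(2\alpha-1)\big)+m(2\alpha+1)\le34m\alpha+13\le47m\alpha .\qquad□$$

## 3 A lower bound for convex formulations of conv($\mathcal P$)

**Theorem 3.1** *For all integers $m\ge\tau\ge1$ there is a set $\mathcal P$ with $m$ scenarios, integer data and piercing number at most $\tau$, satisfying **A1**, **A2**, $\mathbf w\ge\mathbf0$ and $\mathbf w+\mathbf v\ge\mathbf0$, such that*

$$\sigma_D(\operatorname{conv}(\mathcal P))\ge\frac{m\,\alpha(m,\tau)}{300\log(2D)}\qquad\text{for every }D\ge1 .$$

We first bound a matrix parameter in terms of the size of a formulation. We then show that the parameter grows at every stage of a recursive construction.

### 3.1 From formulations to matrix decompositions

A *decomposition* of an entrywise nonnegative matrix $M$ is an expression $M=M_1+\dots+M_r$ with all $M_i$ entrywise nonnegative. Each $M_i$ vanishes wherever $M$ does. The *stack* of the decomposition is the matrix $S$ obtained by placing $M_1,\dots,M_r$ one above another.

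Let $\varphi(d)=d\log(2d)$, with $\varphi(0)=0$, and define

$$\Phi(M)=\inf\Big\{\operatorname{rank}S+\sum_i\varphi(\operatorname{rank}M_i)\Big\},$$

where the infimum is over all decompositions. An empty matrix has $\Phi=0$. Informally, the first term counts the variables of a formulation and the second counts its constraints.

**Lemma 3.1** *Let $C$ be a convex set that is not an affine space. Take finitely many affine functions $f_\rho$ that are nonnegative on $C$ and finitely many points $p_J\in C$, and put $M(\rho,J)=f_\rho(p_J)$. Then*

$$\operatorname{rank}M\le2\sigma_D(C),\qquad\Phi(M)\le6\log(2D)\,\sigma_D(C).$$

*Proof* Take a formulation (2) of width at most $D$; necessarily $r\ge1$. Choose $\xi_J\in Q$ with $\pi(\xi_J)=p_J$. Replacing each $K_i$ by the polytope $K_i'=\operatorname{conv}\{F_i(\xi_J)\}_J$ gives a nonempty polyhedron inside $Q$, on which every $f_\rho\circ\pi$ is nonnegative.

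By the affine Farkas lemma, there are affine functions $g_{\rho i}$, nonnegative on $K_i'$, such that $f_\rho\circ\pi=\sum_ig_{\rho i}\circ F_i$ on $\mathcal A$. Any nonnegative constant term is absorbed into $g_{\rho1}$.

Thus $M_i(\rho,J)=g_{\rho i}(F_i(\xi_J))$ defines a decomposition with $\operatorname{rank}M_i\le d_i+1\le2d_i$. This gives the first bound. Since $\operatorname{rank}S\le\sum_i\operatorname{rank}M_i$, it also gives

$$\Phi(M)\le\sum_i2d_i\,(1+\log(4D))\le6\log(2D)\sum_id_i .\qquad□$$

### 3.2 A rank inequality

**Lemma 3.2** *Let $M$ be a nonnegative matrix with disjoint row sets $U_1,U_2$ and disjoint column sets $V_1,V_2$ such that $M[U_1,V_2]=0$ and $M[U_2,V_1]=0$. For some $e\ge0$, let $U_0$ and $\bar U_0\subseteq U_1$ be lists of $e$ rows, and let $V_0$ be a list of $e$ columns, such that*

- *(a) $M[U_0,V_0]=0$;*
- *(b) $M[U_0,V_1]=M[\bar U_0,V_1]$;*
- *(c) $M[\bar U_0,V_0]$ is nonsingular.*

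*Then $\Phi(M)\ge\Phi(M[U_1,V_1])+\Phi(M[U_2,V_2])+e$.*

*Proof* Fix a decomposition $M=\sum_iM_i$ with stack $S$. It restricts to decompositions of $M[U_1,V_1]$ and $M[U_2,V_2]$, with stacks $S_1$ and $S_2$. Write

$$r_i=\operatorname{rank}M_i,\qquad r_i'=\operatorname{rank}M_i[U_1,V_1],\qquad r_i''=\operatorname{rank}M_i[U_2,V_2],$$

and let $\delta=\operatorname{rank}S-\operatorname{rank}S[\cdot,V_1\cup V_2]$. The matrix $S[\cdot,V_1\cup V_2]$ has a block-diagonal submatrix with blocks $S_1$ and $S_2$. Therefore

$$\operatorname{rank}S\ge\operatorname{rank}S_1+\operatorname{rank}S_2+\delta. \tag{5}$$

Let $G_i\subseteq\mathbb R^e$ be the intersection of the column spaces of $M_i[U_0,V_1]$ and $M_i[U_0,V_2]$. We first show that

$$e\le\delta+\sum_i\dim G_i. \tag{6}$$

Let $W$ be the space of vectors $\omega\in\mathbb R^e$ for which $S[\cdot,V_0]\,\omega$ lies in the column space of $S[\cdot,V_1\cup V_2]$. Then $\dim W\ge e-\delta$. For $\omega\in W$ there are vectors $\omega_1,\omega_2$, the same for all $i$, with

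$$M_i[\cdot,V_0]\,\omega=M_i[\cdot,V_1]\,\omega_1+M_i[\cdot,V_2]\,\omega_2. \tag{7}$$

By (a), the left side of (7) vanishes on the rows $U_0$. Hence $M_i[U_0,V_1]\,\omega_1\in G_i$. Now sum (7) over $i$ and restrict to the rows $\bar U_0$. Since $M[\bar U_0,V_2]=0$, condition (b) gives

$$M[\bar U_0,V_0]\,\omega=M[\bar U_0,V_1]\,\omega_1=M[U_0,V_1]\,\omega_1\in\sum_iG_i .$$

By (c), $W$ maps injectively into $\sum_iG_i$. This proves (6).

Next we show that

$$\dim G_i\le\varphi(r_i)-\varphi(r_i')-\varphi(r_i''). \tag{8}$$

Restricting the column space of $M_i$ to the rows $U_2$ annihilates the columns in $V_1$ and leaves an image of dimension at least $r_i''$. Hence $\operatorname{rank}M_i[\cdot,V_1]\le r_i-r_i''$. Likewise, $\operatorname{rank}M_i[\cdot,V_2]\le r_i-r_i'$. It follows that

$$r_i'+r_i''\le r_i,\qquad\dim G_i\le r_i-\max\{r_i',r_i''\}.$$

Inequality (8) is trivial if $r_i=0$. Otherwise assume by symmetry that $r_i'\ge r_i''$. Then $\varphi(r_i')\le r_i'\log(2r_i)$, and $\varphi(r_i'')\le r_i''\log r_i$ because $2r_i''\le r_i$. So the right side of (8) is at least

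$$(r_i-r_i')(1+\log r_i)-r_i''\log r_i\ge r_i-r_i'\ge\dim G_i .$$

Combining (5), (6) and (8) gives

$$\operatorname{rank}S+\sum_i\varphi(r_i)\ge\Big(\operatorname{rank}S_1+\sum_i\varphi(r_i')\Big)+\Big(\operatorname{rank}S_2+\sum_i\varphi(r_i'')\Big)+e,$$

which proves the lemma. □

**Remark 3.1** By repeated use of the case $e=0$, if $M$ has a block-diagonal submatrix, then $\Phi(M)$ is at least the sum of the values of $\Phi$ on its blocks.

### 3.3 Hard interval systems

An *interval system* $T$ is a finite ordered set of cells together with a family of intervals, called its *members*. Repeated members are allowed.

The matrix $M_T$ has a row $(s,I)$ for every member $I$ and every cell $s\in I$. It has a column for every interval $J$, whether or not $J$ is a member. Its entries are

$$M_T((s,I),J)=\mathbb 1[s\in J]-\mathbb 1[I\subseteq J]\in\{0,1\}. \tag{9}$$

Fix an integer $h\ge2$. We define systems $T(t,k)$ for $t,k\ge0$, in which some cells are called *terminals*. Every member will end at a terminal, and exactly $k$ members will end at each terminal. Let $e(t,k)$ be the number of terminals, so that there are $k\,e(t,k)$ members.

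- $T(0,k)$ has one cell, which is a terminal, and $k$ members equal to that cell.
- For $t\ge1$, $T(t,0)$ has $h$ cells, all terminals, and no members.
- For $t,k\ge1$, let $Y=T(t,k-1)$, $\ell=e(t,k-1)$ and $X=T(t-1,\ell)$. The cells of $T(t,k)$ are those of $X$, with a copy $Y_p$ of $Y$ inserted immediately after each terminal $p$ of $X$. Its terminals are the terminals of the copies.

In the last case there are two kinds of members. The *short* members are the members of the copies. To obtain the *long* members, match the $\ell$ members of $X$ that end at $p$ with the $\ell$ terminals of $Y_p$, in any way. The member matched with terminal $q$ becomes the interval $I_q$ that has the same first cell and ends at $q$. In particular,

$$e(t,k)=\ell\,e(t-1,\ell). \tag{10}$$

**Proposition 3.1** *For all $t,k\ge0$, $\ \Phi(M_{T(t,k)})\ge t\,k\,e(t,k)$.*

*Proof* We use lexicographic induction on $(t,k)$. The cases $t=0$ and $k=0$ are trivial. Otherwise put $M=M_{T(t,k)}$ and $e=e(t,k)$, and choose the following sets:

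- $U_1$ consists of the rows $(s,I)$ with $I$ long and $s$ a cell of $X$.
- $V_1$ consists of the intervals obtained from an interval $J$ of $X$ by adding $Y_p$ for every terminal $p\in J$ of $X$.
- $U_2$ consists of the rows $(s,I)$ with $I$ short.
- $V_2$ consists of the intervals contained in one copy of $Y$.

Then $M[U_1,V_1]=M_X$, and $M[U_2,V_2]$ is block diagonal with $e(t-1,\ell)$ blocks equal to $M_Y$. An interval in $V_2$ contains no cell of $X$, so $M[U_1,V_2]=0$. An interval in $V_1$ contains every copy that it meets, so $M[U_2,V_1]=0$.

For each terminal $q$ of each copy $Y_p$, put the row $(q,I_q)$ in $U_0$ and the row $(p,I_q)$ in $\bar U_0$. Put in $V_0$ the interval $J_q$ of all cells strictly before $q$. We check the conditions of Lemma 3.2.

(a) If $q\in J_{q'}$, then $I_q\subseteq J_{q'}$, because $I_q$ ends at $q$.

(b) An interval in $V_1$ contains $q$ if and only if it contains $p$.

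(c) We have $M((p,I_q),J_{q'})=\mathbb 1[p<q'\le q]$. So $M[\bar U_0,V_0]$ is triangular with unit diagonal.

Lemma 3.2, Remark 3.1, the induction hypothesis and (10) now give

$$\Phi(M)\ge\Phi(M_X)+e(t-1,\ell)\,\Phi(M_Y)+e\ge(t-1)e+t(k-1)e+e=tke.\qquad□$$

**Lemma 3.3** *Let $t\ge3$, $k\ge1$ and $h=kt$. Then $T(t,k)$ has at most $2e(t,k)$ cells, and $8e(t,k)\le A_{t+3}(4k)$.*

*Proof* See Appendix A. □

**Proposition 3.2** *If $m\ge\tau$ and $\alpha(m,\tau)\ge7$, then there is an interval system $T$ with at most $\tau/4$ cells and at most $m/4$ members such that $\Phi(M_T)\ge m\,\alpha(m,\tau)/48$.*

*Proof* Let $k=\lceil m/\tau\rceil$, $t=\alpha(m,\tau)-4$, $h=kt$ and $e=e(t,k)$. By Lemma 3.3 and the minimality of $\alpha(m,\tau)$, we have $8e\le A_{t+3}(4k)<\tau$.

Let $T$ consist of $c=\lfloor\tau/(8e)\rfloor\ge\tau/(16e)$ copies of $T(t,k)$ placed side by side. It has at most $2ce\le\tau/4$ cells. Since $m\le k\tau\le2m$, its number of members $kce$ lies between $m/16$ and $m/4$. By Remark 3.1 and Proposition 3.1, $\Phi(M_T)\ge tkce\ge tm/16$. Finally, $t\ge\alpha(m,\tau)/3$. □

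### 3.4 Realizing an interval system in $\mathcal P$

*Proof of Theorem 3.1* First suppose $\alpha(m,\tau)\le6$. Take $\mathbf w=\mathbf1$, $\mathbf v=\mathbf0$ and $u_d=1$. Evaluate the functions $x_1,\dots,x_m$ at the points with $y_p=y_d=1/2$ and $\mathbf x$ a unit vector. This gives an identity matrix, so Lemma 3.1 yields $\sigma_D(\operatorname{conv}(\mathcal P))\ge m/2$, which suffices.

Otherwise take $T$ from Proposition 3.2 and number its cells $1,\dots,n$. Let $u_d=n$ and create the following scenarios:

- for each cell $s$, one with $(w_s,v_s)=(s,\,1-s)$;
- for each member $I=\{a,\dots,b\}$, one with $(w_I,v_I)=(b,\,1-a)$;
- enough scenarios with $w_j=v_j=0$ to bring the total to $m$.

The data have the required properties. The scenario intervals are $[s-1,s]$ and $[a-1,b]$, and the $n\le\tau$ points $1,\dots,n$ pierce them.

For each row $(s,I)$ of $M_T$, consider

$$f_{s,I}=2y_p-x_I-\sum_{s'\in[n]\setminus\{s\}}x_{s'} .$$

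At a point of $\mathcal P$, the interval $[L,R]$ has length $2y_p$. It contains $[s'-1,s']$ whenever $x_{s'}=1$, and it contains $[s-1,s]$ if $x_I=1$. These unit intervals have disjoint interiors, so $f_{s,I}\ge0$ on $\operatorname{conv}(\mathcal P)$.

For each column $J=\{a',\dots,b'\}$, let $p_J$ be the point with

$$L=a'-1,\qquad R=b',\qquad x_s=\mathbb 1[s\in J],\qquad x_I=\mathbb 1[I\subseteq J],$$

and with $x_j=0$ for the remaining scenarios. Then $p_J\in\mathcal P$, and

$$f_{s,I}(p_J)=|J|-\mathbb 1[I\subseteq J]-|J\setminus\{s\}|=M_T((s,I),J).$$

Lemma 3.1 and Proposition 3.2 give $6\log(2D)\,\sigma_D(\operatorname{conv}(\mathcal P))\ge m\,\alpha(m,\tau)/48$, which implies the stated bound. □

## 4 Nonnegative data with an upper bound on $y_p$

In the chance-constrained model of [11] the decision vector ranges over a compact set. Thus $y_p$ has an upper bound, which (1) omits. Restoring it is enough to rule out linear size.

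**Theorem 4.1** *For every $m\ge1$ there are integer data with $m$ scenarios satisfying **A1**–**A3**, and an integer $u_p$, such that $\mathcal P'=\mathcal P\cap\{y_p\le u_p\}$ satisfies*

$$\sigma_D(\operatorname{conv}(\mathcal P'))\ge\frac{m\,\alpha(m)}{300\log(2D)}\qquad\text{for every }D\ge1 .$$

*Proof* If $\alpha(m)\le6$, use the first instance in the proof of Theorem 3.1 with $u_p=1$. Otherwise take $T$ from Proposition 3.2 with $\tau=m$, and number its cells $1,\dots,n$.

Let $u_p=n$ and $u_d=2n$, and put $\eta_1=y_p+y_d-n$ and $\eta_2=y_p-y_d$. The bound on $y_p$ becomes $\eta_1+\eta_2\le n$. For $0\le i,k\le n$, a scenario of *type* $(i,k)$ has $(w_j,v_j)=(n+i,k)$. Setting its variable $x_j$ to $1$ forces $\eta_1\ge i$ and $\eta_2\ge k$. Create:

- one scenario of type $(0,0)$, with variable $x_0$;
- for each $i\in[n]$, one of type $(i,0)$ and one of type $(0,n+1-i)$, whose $x$-variables we call $\lambda_i$ and $\mu_i$;
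- for each member $I=\{a,\dots,b\}$, one of type $(a,n+1-b)$, with variable $x_I$.

These are at most $3m/4+1\le m$ scenarios. Add more of type $(0,0)$ to reach $m$. Assumptions **A1**–**A3** hold.

On the face $x_0=1$ of $\operatorname{conv}(\mathcal P')$, the mixing inequalities $\eta_1\ge\sum_i\lambda_i$ and $\eta_2\ge\sum_i\mu_i$ are valid. Let $F$ be the subface on which both are tight. It is the convex hull of $F\cap\mathcal P'$, and at each point of $F\cap\mathcal P'$ tightness forces

$$\lambda_i=\mathbb 1[\eta_1\ge i],\qquad\mu_i=\mathbb 1[\eta_2\ge n+1-i]. \tag{11}$$

Equations are not counted in (2), so $\sigma_D(F)\le\sigma_D(\operatorname{conv}(\mathcal P'))$.

For $s\in I=\{a,\dots,b\}$, define

$$f_{s,I}=(\lambda_a-\lambda_s)+(\mu_b-\mu_s)-x_I .$$

By (11), both differences are nonnegative on $F\cap\mathcal P'$. If $x_I=1$, then $\lambda_a=\mu_b=1$, while $\lambda_s+\mu_s\le1$ because $\eta_1+\eta_2\le n$. Hence $f_{s,I}\ge0$ on $F$.

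For $J=\{a',\dots,b'\}$, let $p_J$ have $\eta_1=a'-1$ and $\eta_2=n-b'$, with every $x$-variable as large as these values allow. Then $y_p,y_d\in[0,n]$, and $p_J\in F$. At this point $\lambda_i=\mathbb 1[i<a']$, $\mu_i=\mathbb 1[i>b']$ and $x_I=\lambda_a\mu_b$. Therefore

$$f_{s,I}(p_J)=(1-\lambda_s-\mu_s)-(1-\lambda_a)(1-\mu_b)=\mathbb 1[s\in J]-\mathbb 1[I\subseteq J].$$

This is again the matrix (9). Lemma 3.1, applied to $F$, completes the proof. □

## 5 Concluding remarks and future directions

The bounds (3) give the worst-case size of an exact formulation of $\operatorname{conv}(\mathcal P)$ up to a constant factor for every fixed width. The obstruction is asymptotic: $\alpha(m)\le4$ for every sample size met in practice.

Some restriction on the width is needed, and it has to be severe. Let $\log^*m=\min\{x:A_3(x)\ge m\}$.

**Remark 5.1** Under the assumptions of Sect. 2, width $\log^*m$ already allows size $O(m)$. To see this, let $m$ be large, put $b=\lfloor\sqrt{\log^*m}\rfloor$, and cut the cells of Sect. 2.2 into blocks of $b$ cells.

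Give each distinct range $B$ in (4d) that lies inside a block a variable $H_B$. Treat all conditions $H_B\le\min_{i\in B}H_i$ of one block as a single convex constraint. Its dimension is at most $b(b+1)/2\le\log^*m$, and these dimensions sum to at most $n+m$.

The other ranges are pierced by at most $\tau'=\lceil3m/b\rceil$ cuts. We have $4\lceil m/\tau'\rceil\ge b$ and $A_4(b)\ge A_3(2^{b-1})\ge m$, so $\alpha(m,\tau')\le4$. The proof of Theorem 2.1 handles these ranges with $O(m)$ inequalities.

Two questions are not settled here. One is the exact dependence of (3) on a growing width $D$. The other is a matching upper bound for the set $\mathcal P'$ of Sect. 4, for which we have proved only the lower bound.

## Appendix A. Proof of Lemma 3.3

We use the standard facts that $A_i(x)$ is increasing in $x$, nondecreasing in $i$ and at least $2x$, and that $A_2(x)=2^x$. They give $A_{i+1}(x)=A_i(A_{i+1}(x-1))\ge A_i(2x-2)$ for $x\ge2$. Induction on $i$, starting from $A_3(x)\ge4^{x-1}$, then yields

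$$A_i(x)\ge ix\qquad\text{for } i,x\ge3. \tag{12}$$

We first prove two estimates for an arbitrary fixed $h\ge2$. By (10), for $t\ge1$ the number $e(t,k)$ is nondecreasing in $k$ and at least $h$.

*Cells.* Let $\nu(t,k)$ be the number of cells of $T(t,k)$ divided by $e(t,k)$. Then $\nu(0,k)=\nu(t,0)=1$. For $t,k\ge1$,

$$\nu(t,k)=\nu(t,k-1)+\frac{\nu(t-1,\ell)}{\ell},\qquad\ell=e(t,k-1)\ge h .$$

Induction gives $\nu(t,k)\le1+kt/h$, because the last term is at most $1/\ell+(t-1)/h\le t/h$.

*Terminals.* Let $\psi_t(x)=x\,e(t,x)$. By (10), $e(t,k)=\psi_{t-1}^{(k)}(h)$ for $t\ge1$. We claim that

$$3\psi_t(x)\le A_{t+2}(3x)\qquad\text{for } x\ge h. \tag{13}$$

This holds for $t=0$, since $\psi_0(x)=x$. For $t\ge1$, write $A=A_{t+1}$ and $y=A^{(2x+1)}(1)$. We have $3h\le3x\le2^{x+1}\le A^{(x+1)}(1)$. Applying the induction hypothesis $x$ times gives

$$3e(t,x)\le A^{(x)}(3h)\le y .$$

Since $y\ge\max\{x,4\}$ and $x\ge2$, it follows that

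$$3\psi_t(x)\le y^2\le2^y\le A(y)=A^{(2x+2)}(1)\le A_{t+2}(3x).$$

This proves (13).

Now let $t\ge3$ and $h=kt$. The first estimate gives $\nu(t,k)\le2$. Since $h\ge\max\{k,3\}$, we also have $e(t,k)\le e(t,h)\le\psi_t(h)/3$. By (12), $3h\le(t+3)(4k-1)\le A_{t+3}(4k-1)$. Hence

$$8e(t,k)\le3\psi_t(h)\le A_{t+2}(3h)\le A_{t+2}\big(A_{t+3}(4k-1)\big)=A_{t+3}(4k).\qquad□$$
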